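# Approximating Relative Entropy between Bayesian Networks of Bounded Treewidth and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Predictive Coding, prediction error is the relative entropy between a predicted and an observed distribution. Kwisthout showed that computing it is tractable when the treewidth, the cardinality of the variables, and the number of predicted variables are all bounded. We show that the last restriction can be dropped if a relative error ε is allowed. Relative entropy, whenever it is defined, has a fully polynomial randomized approximation scheme for the marginals of any two Bayesian networks of bounded treewidth and cardinality. Both networks may have hidden variables, and their graphs need not be related. The scheme extends to minimizing prediction error over a bounded number of hypothesis, observable, or intervenable variables. For treewidth $t$ and fixed cardinality $c$, the running time is a polynomial of degree $O(c^t)$. This order of growth is optimal under the randomized Exponential Time Hypothesis.

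## 1 Introduction

Hierarchical Predictive Coding (HPC) describes the brain as a system that predicts its inputs with a generative model and then works to lower the error of these predictions [7, 13]. Kwisthout [18] made this precise for discrete Bayesian networks, with prediction error defined as relative entropy. He proved that computing and minimizing it are intractable in general, and gave constraints under which they become tractable.

Each of these tractability results bounds the number of predicted variables, so that the sum defining the relative entropy is short. A sensory prediction, however, concerns very many variables. With bounded treewidth one can still estimate the error by sampling, but only to an *additive* accuracy. Such an estimate stops being informative once the error is small, which is the situation that HPC aims for. To compare two good models we need a *relative* approximation.

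Two things stand in the way. First, with hidden variables the logarithm of a marginal does not split into local terms. Second, a model of the world need not have the structure of the world. Two networks may each be a chain while their union has very large treewidth, so dynamic programming over a common decomposition is not available.

We overcome both obstacles. Let $L$ be the length of the input, let $t$ bound the treewidth of each network separately, and let $c$ bound the cardinality of the variables. Our main result is that relative entropy, when defined, can be approximated to relative error ε in randomized time
$$L^{O(c^{t+1})}\,\mathrm{poly}(1/\varepsilon).$$
Under the randomized Exponential Time Hypothesis, even a factor 2 requires exponent $\Omega(c^t)$. The key step is an approximation scheme for the Euclidean distance between two tree tensor networks on different trees.

Section 2 gives definitions and discusses earlier work. Section 3 treats the Euclidean distance, and Section 4 derives the main result from it. Section 5 turns to minimizing prediction error. Section 6 contains the lower bound and two cases that escape it, namely independent observations and total variation distance. Section 7 concludes.

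## 2 Preliminaries

A Bayesian network consists of a directed acyclic graph and a conditional probability table (CPT) for each variable. The tables are listed explicitly and have rational entries. The treewidth of a network is that of its moral graph. We write $\Omega(T)$ for the set of joint value assignments to a set $T$ of variables.

As in [18], a level of the hierarchy is a network $\mathcal B$ with hypothesis variables Hyp, which are sources, intermediate variables Int, and prediction variables $\mathrm{Pred}=\{X_1,\dots,X_n\}$. We assume $n\ge2$ and do not require the $X_i$ to be sinks. The *prediction* $P$ is the marginal of $\mathcal B$ on Pred. The *observation* $Q$ is the marginal on Pred of a second network $\mathcal B_{\rm Obs}$, with its own graph and its own hidden variables. The prediction error is
$$D_{\rm KL}(P\|Q)=\sum_{x\in\Omega(\rm Pred)}P(x)\log\frac{P(x)}{Q(x)},$$
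where log has base 2. It is *defined* if $Q(x)=0$ implies $P(x)=0$.

APPROXRELATIVEENTROPY
**Instance:** Networks $\mathcal B$ and $\mathcal B_{\rm Obs}$ of total length $L$, each of treewidth at most $t$ and cardinality at most $c$, such that $D_{\rm KL}(P\|Q)$ is defined; a rational $\varepsilon\in(0,1)$.
**Output:** A number within a factor $1\pm\varepsilon$ of $D_{\rm KL}(P\|Q)$.

The following example shows why definedness must be promised. Given a 3-CNF formula, introduce one bit for each occurrence of a variable. Let $P$ be uniform on the assignments in which all occurrences of each variable agree. Let $Q$ be uniform on the assignments that falsify some clause. Each is a hidden Markov chain with boundedly many states, the first ordered by variables and the second by clauses. Yet $D_{\rm KL}(P\|Q)$ is defined exactly when the formula is unsatisfiable.

We work with the following representation. Take a rooted binary tree with leaves $X_1,\dots,X_n$, and identify each node with the set $T$ of leaves below it. A *tree network* (or tree tensor network) of *dimension* $d$ assigns to each node a map $a_T:\Omega(T)\to\mathbb Q^{d_T}$, where $d_T\le d$. At a leaf the map is given by a table. At an inner node with children $T_1,T_2$ it is given by a rational matrix $M_T$:
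$$a_T(x_T)=M_T\big(a_{T_1}(x_{T_1})\otimes a_{T_2}(x_{T_2})\big).$$
At the root $d_T=1$, and $a_T$ is the function that the network represents. If the variables outside a node $T$ are fixed, this function is linear in $a_T(x_T)$. The network is *nonnegative* if all its listed numbers are. We use three standard facts.

**(F1)** *The marginal on* Pred *of a Bayesian network has a nonnegative tree network of dimension $r=c^{t+1}$, computable in time $2^{O(t^3)}\mathrm{poly}(L,r)$.*

To see this, compute a tree decomposition [5] and attach, for each $X_i$, a new leaf that enters the evidence $x_i$. Make the tree binary by duplicating bags. The messages of variable elimination have at most $r$ entries, and each is a nonnegative multilinear function of the incoming messages. Subtrees without evidence and nodes with one child can be absorbed into their neighbors.

**(F2)** *Gram matrices can be computed exactly in polynomial time.*

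The matrices $\Gamma_T=\sum_{x_T}a_Ta_T^{\top}$ satisfy $\Gamma_T=M_T(\Gamma_{T_1}\otimes\Gamma_{T_2})M_T^\top$. By changing only the matrices at the leaves, we can restrict the sum to the extensions of a partial assignment. In the same way we obtain $\sum_zF(y,z)F(y',z)$, where $F$ is the represented function and $y,y'$ are assignments to an *arbitrary* set of variables.

**(F3)** *In nonnegative tree networks of total length $\ell$, every coordinate of every $a_T(x_T)$, and the sum of each represented function, is at most $2^\ell$. All these numbers are integer multiples of $1/\Lambda$ for one integer $\Lambda\le2^\ell$.*

Indeed, each is a sum of products over distinct subsets of the listed entries. We take for $\Lambda$ the product of all denominators.

### 2.1 Computational Complexity

Randomized algorithms are required to succeed with probability at least $3/4$. For estimates, taking medians lowers the failure probability to $2^{-k}$ with $O(k)$ repetitions. A *fully polynomial randomized approximation scheme* (FPRAS) achieves relative error ε in time polynomial in the input length and $1/\varepsilon$. We ignore the exponentially small errors that come from evaluating logarithms and from simulating rational probabilities with fair coins.

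The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\beta>0$, no randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\beta v})$.

The symbol $\|\cdot\|$ denotes the Euclidean norm of a function or the Frobenius norm of a matrix.

### 2.2 Previous Work

The analysis in [18] was continued by Donselaar [9] and by Kwisthout and van Rooij [19], who showed that a small prediction error does not by itself give tractability. Exact algorithms for relative entropy are known for networks without hidden variables [22], unambiguous automata [8], and deterministic circuits with compatible structure [25].

Relative approximation has mostly been studied for total variation distance. Schemes exist for product distributions [12] and for fully observed networks on a common graph of bounded treewidth [4]. Feng and Fu [11] treat other divergences for certain Ising models. Closest to our work are two recent papers that allow hidden variables. Bhattacharyya, Cormode, Fu, and Meel [3] give an FPRAS for the total variation distance between nonnegative weighted tree automata on a common tree. Fu [14] gives deterministic schemes for mixtures of boundedly many Markov chains and for latent tree Ising models with the same topology. These results do not give relative entropy, which can be of the order of the total variation distance or of its square.

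Section 3 can be read as a quantitative version of the equivalence test of Gurjar, Korwar, Saxena, and Thierauf [16]. That test checks whether one branching program obeys the linear dependencies of another, which may use a different variable order. We also use hierarchical projections [15], leverage score sampling [10, 20], and the Markov chain method of Sinclair and Jerrum [23]. Other borrowed techniques are credited where they occur.

## 3 The Distance between Networks on Different Trees

Let $F$ and $G$ be given by tree networks of dimension at most $d$, with entries of any sign and on arbitrary trees. We first approximate $\|F-G\|^2$ within a factor $O(n)$. At every node of the tree of $G$, we measure on a small sample how badly $F$ violates the linear dependencies of $G$.

In this section $T$ and $a_T$ refer to the network of $G$. By absorbing the leaf tables into their parents and taking $d\ge c$, we may assume that each leaf maps its values to the unit vectors. Let $V_T\subseteq\mathbb R^{\Omega(T)}$ be the span of the coordinate functions of $a_T$.

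At node $T$ we view a function on $\Omega(\rm Pred)$ as a matrix, with rows indexed by $\Omega(T)$ and columns by the assignments to the other variables. At the root let $\mathcal G_T=\{G\}$. At any other node let $\mathcal G_T$ be the set of matrices whose columns lie in $V_T$. In both cases $G\in\mathcal G_T$. Let $\delta_T$ be the distance from $F$ to $\mathcal G_T$. Then $\delta_T=0$ at the leaves, and $\delta_T=\|F-G\|$ at the root.

For an inner node $T$, the space $U_T=V_{T_1}\otimes V_{T_2}$ contains $V_T$ and has dimension $k\le d^2$. If $k=0$, put $\rho_T=0$. Otherwise let $\Phi$ be a matrix whose columns form an orthonormal basis of $U_T$, and let $\phi(y)^\top$ be its row $y$. Draw $m=100n^2d^4$ independent assignments $y_1,\dots,y_m\in\Omega(T)$ from
$$p(y)=\|\phi(y)\|^2/k .$$
Let $S$ be the matrix that selects these rows and scales the $i$-th by $(mp(y_i))^{-1/2}$. Define
$$\rho_T=\min_{G'\in\mathcal G_T}\|S(F-G')\|^2,\qquad \rho=\sum_{T\text{ inner}}\rho_T .$$

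**Lemma 1.** *The number $\rho$ can be generated in polynomial time. With probability at least $3/4$,*
$$\tfrac1{33}\|F-G\|^2\le\rho\le8n\|F-G\|^2 .$$

*Proof.* We begin with the running time. Put $v=a_{T_1}\otimes a_{T_2}$ and $\Gamma=\sum_yv(y)v(y)^\top$. Then $k$ is the rank of $\Gamma$, and $p(y)=v(y)^\top\Gamma^+v(y)/k$, where $+$ denotes the pseudoinverse. By (F2) we can compute the probability of any partial assignment, so we can sample from $p$ one variable at a time.

At the root, $\rho_T$ is an explicit sum of $m$ terms. At any other node, let $W$ be the diagonal matrix with entries $1/(mp(y_i))$, let $A$ have rows $a_T(y_i)^\top$, and let $K_{ij}=\sum_zF(y_i,z)F(y_j,z)$. Solving the weighted least squares problem for each column gives
$$\rho_T=\operatorname{tr}\big[(W-WA(A^\top WA)^+A^\top W)\,K\big].$$
By (F2), $K$ can be computed on the tree of $F$ alone.

For the upper bound, $G\in\mathcal G_T$ implies $\mathbb E\rho_T\le\mathbb E\|S(F-G)\|^2\le\|F-G\|^2$. By Markov's inequality, the upper bound fails with probability at most $1/8$.

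For the lower bound, fix an inner node $T$. Let $\Pi_i$ be the orthogonal projection onto $V_{T_i}$, acting on the variables in $T_i$. The two projections commute, and their product projects each column onto $U_T$. Put
$$R=F-\Pi_1\Pi_2F=(I-\Pi_1)F+\Pi_1(I-\Pi_2)F .$$
The last two terms are orthogonal, so
$$\|R\|^2\le\delta_{T_1}^2+\delta_{T_2}^2. \tag{1}$$

Suppose that $k>0$. For any fixed matrix $Y$ with rows $Y_y$, the matrix $\Phi^\top S^\top SY$ is the average of $m$ independent copies of $\phi(y)Y_y/p(y)$. These have mean $\Phi^\top Y$ and second moment at most $k\|Y\|^2$. Hence
$$\mathbb E\|\Phi^\top S^\top SY-\Phi^\top Y\|^2\le\frac km\|Y\|^2 .$$
Apply this to $Y=\Phi$ and to $Y=R$, noting that $\Phi^\top R=0$. Write $J=(S\Phi)^\top S\Phi$. By Markov's inequality,
$$\|J-I\|\le\tfrac12\qquad\text{and}\qquad\|\Phi^\top S^\top SR\|^2\le\frac{\|R\|^2}{8n} \tag{2}$$
both hold except with probability $(4k^2+8nk)/m\le0.12/n$. With probability at least $0.88$ they hold at all nodes, and we assume this from now on.

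Let $G'$ attain the minimum defining $\rho_T$. Its columns lie in $U_T$, so $F-G'=\Phi C+R$ for some matrix $C$. Therefore
$$JC=(S\Phi)^\top S(F-G')-\Phi^\top S^\top SR .$$
By (2), the operator norms of $J^{-1}$ and $S\Phi$ are at most $2$ and $\sqrt{3/2}$. It follows that $\|C\|^2\le12\rho_T+\|R\|^2/n$. With (1) we obtain
$$\delta_T^2\le\|C\|^2+\|R\|^2\le12\rho_T+\Big(1+\frac1n\Big)\big(\delta_{T_1}^2+\delta_{T_2}^2\big).$$
The outer inequality also holds if $k=0$, because then $\mathcal G_T=\{0\}$ and $R=F$. The tree has depth less than $n$, so unrolling the recursion gives $\|F-G\|^2\le12e\rho\le33\rho$. The total failure probability is at most $0.125+0.12<1/4$. □

A polynomial factor is enough, by the following weighted form of a theorem of Sinclair and Jerrum [23]. A *prefix* is an assignment $u$ to $X_1,\dots,X_j$, where $0\le j\le n$. For a function $f\ge0$, let $Z(u)$ be the sum of $f$ over all extensions of $u$.

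**Lemma 2.** *Suppose that we can evaluate $f$, and can query numbers $w(u)$ with $Z(u)/\kappa\le w(u)\le\kappa Z(u)$ for all prefixes $u$. Then $\sum_xf(x)$ can be approximated to relative error ε with $\mathrm{poly}(n,c,\kappa,1/\varepsilon)$ evaluations, queries, and arithmetic operations.*

*Proof.* If $w(\emptyset)=0$, return 0. Otherwise the prefixes with $w(u)>0$ form a tree. Run the Metropolis chain that proposes each neighbor $u'$ of $u$ with probability $1/(2c+2)$ and accepts with probability $\min\{1,w(u')/w(u)\}$. This chain is lazy and reversible. Its stationary distribution is $\mu=w/W$, where $W=\sum_uw(u)\le(n+1)\kappa Z(\emptyset)$.

The stationary flow from $u$ to its parent is at least $Z(u)/((2c+2)\kappa W)$. The subtree below $u$ has mass at most $(n+1)\kappa Z(u)/W$. A set of prefixes that avoids the root is covered by the subtrees of those members whose parent is outside the set. Applying this to the side of a cut that avoids the root shows that the conductance is at least
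$$\varphi=\frac1{(2c+2)(n+1)\kappa^2}.$$
The spectral gap is therefore at least $\varphi^2/2$ [23]. Since $\mu(\emptyset)\ge1/((n+1)\kappa^2)$, the chain started at the root mixes in polynomially many steps.

Let $g=f/w$ on complete assignments, and let $g=0$ elsewhere. Then $0\le g\le\kappa$ and $\mathbb E_\mu g=Z(\emptyset)/W\ge1/((n+1)\kappa)$. Polynomially many runs thus estimate both $\mathbb E_\mu g$ and $\mu(\emptyset)$ to relative error $\varepsilon/3$. Finally, $Z(\emptyset)=w(\emptyset)\,\mathbb E_\mu g/\mu(\emptyset)$. □

The numbers $w(u)$ may come from a randomized algorithm. We store each answer, and use medians to make the failure probability small enough for a union bound over all prefixes. This costs a factor $O(n\log c)$.

**Theorem 1.** *There is an FPRAS for $\|F-G\|^2$, where $F$ and $G$ are given by tree networks of any dimension on any two trees.*

*Proof.* Apply Lemma 2 to $f=(F-G)^2$. To obtain $w(u)$, set the leaf vectors that disagree with $u$ to zero in both networks, and use Lemma 1. □

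## 4 The Complexity of Approximating Relative Entropy

We will compare relative entropy with $\|\sqrt P-\sqrt Q\|^2$. To apply Section 3, we need tree networks for the square roots, accurate to exponentially many decimal places' worth of magnitude, that is, to relative error $2^{-b}$ for a polynomially large $b$. We round the messages, as in approximation schemes for MAP [6], but use the rounded values only to select the center of a Taylor expansion.

Let $P$ have a nonnegative tree network of dimension $r$ and length at most $\ell$. Put $\theta=1+1/(10n)$. For $y>0$, let $[y]$ be the largest even power of $\theta$ that is at most $y$, and let $[0]=0$. Rounding coordinatewise, define
$$s_T=[a_T]\ \text{ at the leaves},\qquad s_T=[M_T(s_{T_1}\otimes s_{T_2})]\ \text{ at inner nodes}.$$
Each of the fewer than $2n$ nodes loses at most a factor $\theta^2$. By nonnegativity,
$$s_T\le a_T\le\theta^{4n}s_T\le\tfrac32s_T. \tag{3}$$
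By (F3) and (3), the set $\Sigma_T$ of values taken by $s_T$ has size $O(n\ell)^r$. These sets can be listed from the leaves upward.

**Lemma 3.** *For every integer $b\ge1$, one can construct in time $(\ell b)^{O(r)}$ a tree network for a function $F$ such that $|F(x)-\sqrt{P(x)}|\le2^{-b}\sqrt{P(x)}$ for all $x$.*

*Proof.* We keep the tree. The coordinates at node $T$ are the functions
$$\mathbf 1[s_T(x_T)=\sigma]\cdot a_T(x_T)^\alpha,$$
where $\sigma\in\Sigma_T$ and $a_T^\alpha$ is a monomial of degree at most $b$ in the coordinates of $a_T$. There are at most $|\Sigma_T|(b+1)^r$ such functions.

At an inner node, the indicator is a sum of products of indicators at the two children. Since $a_T$ is bilinear, the monomial is a polynomial of degree at most $b$ in $a_{T_1}$ and at most $b$ in $a_{T_2}$. It has at most $(b+1)^{2r}$ terms. Each coordinate is therefore a bilinear function of the coordinates of the children, with coefficients computable within the stated time.

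At the root $a_T=P$, and $\sigma=s_T(x)$ is a scalar. If $\sigma=0$, then $P(x)=0$ by (3), and we put $F(x)=0$. Otherwise we put
$$F(x)=\sqrt\sigma\,\sum_{j=0}^b\binom{1/2}{j}\Big(\frac{P(x)}\sigma-1\Big)^j .$$
As $\sqrt\sigma$ is rational, $F$ is a rational linear combination of the coordinates at the root. By (3), $0\le P(x)/\sigma-1\le1/2$. The omitted terms of the binomial series thus contribute at most $2^{-b}\sqrt\sigma\le2^{-b}\sqrt{P(x)}$. □

To make all terms of the relative entropy nonnegative, define
$$h(p,q)=p\ln(p/q)-p+q,\qquad h(0,q)=q .$$
For probability distributions, $\sum_xh(P(x),Q(x))=\ln2\cdot D_{\rm KL}(P\|Q)$. We can now prove the main result.

**Theorem 2.**

*(a) Let $P$ and $Q$ have nonnegative tree networks of dimension at most $r$ and total length $\ell$, on arbitrary trees. Suppose that $Q(x)=0$ implies $P(x)=0$. Then $\sum_xh(P(x),Q(x))$ can be approximated to relative error ε in randomized time $\ell^{O(r)}\mathrm{poly}(1/\varepsilon)$.*

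*(b)* APPROXRELATIVEENTROPY *can be solved in randomized time $L^{O(c^{t+1})}\mathrm{poly}(1/\varepsilon)$. In particular, it has an FPRAS for all fixed $t$ and $c$.*

*Proof.* (a) Let $p=P(x)$ and $q=Q(x)$. We first show that
$$(\sqrt p-\sqrt q)^2\le h(p,q)\le6\ell\,(\sqrt p-\sqrt q)^2. \tag{4}$$
This is clear if $p=0$. Otherwise put $y=\sqrt{p/q}$, so that $h/q=2y^2\ln y-y^2+1$. The bounds $1-1/y\le\ln y\le y-1$ give
$$(y-1)^2\le h/q\le(2y+1)(y-1)^2 .$$
This proves the lower bound, and also the upper bound for $y\le2$. For $y>2$ we have $h/q\le y^2\ln(p/q)\le4(y-1)^2\ln(p/q)$. By (F3), $p/q\le2^{2\ell}$, and (4) follows.

Apply Lemma 3 with $b=10\ell$ to $P$ and $Q$, obtaining $F$ and $G$. For a prefix $u$, let $\eta(u)$ and $\eta'(u)$ be the norms of $\sqrt P-\sqrt Q$ and of $F-G$, restricted to the extensions of $u$. By (F3),
$$|\eta(u)-\eta'(u)|\le2\cdot2^{-10\ell}\cdot2^{\ell/2}\le2^{-8\ell}.$$
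Also by (F3), if $p\ne q$ then $|\sqrt p-\sqrt q|=|p-q|/(\sqrt p+\sqrt q)\ge2^{-3\ell}$. So either $\eta(u)=0$ or $\eta(u)\ge2^{-3\ell}$.

Let $\rho$ be the estimate of $\eta'(u)^2$ given by Lemma 1, amplified as described after Lemma 2.

- If $\eta(u)=0$, then $\rho\le8n2^{-16\ell}<2^{-6\ell}/132$, since $\ell\ge n\ge2$.
- Otherwise $\eta'(u)$ is within a factor 2 of $\eta(u)$. Hence $2^{-6\ell}/132\le\eta(u)^2/132\le\rho\le32n\,\eta(u)^2$.

Put $w(u)=0$ if $\rho<2^{-6\ell}/132$, and $w(u)=\rho$ otherwise. By (4), these numbers satisfy the hypothesis of Lemma 2 for $f(x)=h(P(x),Q(x))$, with $\kappa=800\ell$. The nonzero values of $f$ are at least $2^{-6\ell}$, so $f$ can be evaluated to exponentially small relative error. Lemma 2 now proves (a).

(b) Put $r=c^{t+1}$. If $r\le L$, combine (F1) with (a), noting that $t^3=O(r)$. If $r>L$, exhaustive summation is within the stated time bound. □

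**Corollary 1.** *For a network $\mathcal B$ of bounded treewidth and cardinality, there is an FPRAS for each of the following:*

*(a) the mutual information between any two disjoint sets of variables;*

*(b) $D_{\rm KL}(P\|Q)$, when defined, if $\mathcal B_{\rm Obs}$ has no hidden variables, whatever its treewidth.*

*Proof.* For (a), the product of the two marginals is a marginal of two disjoint copies of $\mathcal B$.

For (b), order Pred topologically in $\mathcal B_{\rm Obs}$. Let $P_i$ be the marginal of $P$ on $X_1,\dots,X_i$, and let $Q_i$ be the CPT of $X_i$. By the chain rule, $D_{\rm KL}(P\|Q)=\sum_iD_{\rm KL}(P_i\|P_{i-1}Q_i)$. Write each term as a sum of values of $h$, and split this sum according to the values of the parents of $X_i$. This gives at most $L$ nonnegative sums. In each of them, both functions arise from the tree network of $P$ by changing leaf tables only, so Theorem 2(a) applies. □

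## 5 Revision of Beliefs, Observation, and Intervention

We now formulate approximate versions of three mechanisms for lowering prediction error from [18]. In each case we assume that the error is defined for all candidates. This holds, for example, if the observed distribution is always strictly positive. We write OPT for the smallest attainable error.

APPROXBELIEFREVISION
**Instance:** As in APPROXRELATIVEENTROPY, together with a positive integer $b$ in unary.
**Output:** A joint prior over Hyp whose prediction error is at most $(1+\varepsilon)\mathrm{OPT}+2^{-b}$.

APPROXADDOBSERVATION, APPROXINTERVENTION
**Instance:** As in APPROXRELATIVEENTROPY, together with a set $\mathbf A\subseteq\mathrm{Int}$.
**Output:** An assignment to $\mathbf A$ such that conditioning on it, respectively setting it, gives a prediction error of at most $(1+\varepsilon)\mathrm{OPT}$. For conditioning, only assignments of positive probability are candidates.

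**Theorem 3.** *Fix $t$, $c$, and the size of* Hyp*, respectively $\mathbf A$. Then these three problems can be solved in randomized time polynomial in the input length and $1/\varepsilon$, for any number of prediction variables.*

*Proof.* Conditioning and intervention preserve the dimension bound in (F1). For the last two problems we therefore estimate the error of every candidate and return the best.

For belief revision, let $m=|\Omega(\mathrm{Hyp})|$. The prediction $P_\pi$ is linear in the prior $\pi$, and has a nonnegative tree network of dimension at most $mc^{t+1}$. The function $g(\pi)=D_{\rm KL}(P_\pi\|Q)+2^{-b}$ is convex, with values in $[2^{-b},L+1]$. Theorem 2(a) approximates it, and by amplification we may assume that all estimates are accurate. We minimize $g$ one coordinate at a time, using a three-point search as in [1].

Let $\gamma$ be a continuous convex function on an interval $I$, with values in $[2^{-b},L+1]$. Suppose that we can obtain estimates with $\gamma(z)\le\hat\gamma(z)\le(1+\eta)\gamma(z)$, where $\eta\le1/21$. We claim that $O(b+\log(L/\eta))$ estimates suffice to find a point $z$ with
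$$\hat\gamma(z)\le(1+9\eta)\min\gamma .$$
Maintain an interval that contains a minimizer, and query its three interior quartile points.

- Suppose that $\hat\gamma(z)>(1+\eta)\hat\gamma(z')$ for two of these points. Then $\gamma(z)>\gamma(z')$, and we discard the part beyond $z$ on the side away from $z'$. This is at least a quarter of the interval.
- Otherwise the three true values lie in $[v,(1+3\eta)v]$, where $v$ is the least of them. Extending the two chords between adjacent points shows that $\gamma\ge(1-3\eta)v$ on the whole interval. Any of the three points will then do, since $(1+\eta)(1+3\eta)/(1-3\eta)\le1+9\eta$.

Stop if the interval shrinks to a fraction $\tau=\eta2^{-b}/(2L+2)$ of $I$. One of its endpoints lies between the minimizer and the end of $I$ farthest from the minimizer. By convexity, its value is at most $\min\gamma+2\tau(L+1)\le(1+\eta)\min\gamma$. Returning the endpoint with the smaller estimate proves the claim.

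Minimizing $g$ over some coordinates of the simplex leaves a continuous convex function of the others. We can thus nest the search $m-1$ times, starting from $\eta=\varepsilon/(21\cdot9^m)$ at the innermost level. Every value returned is an upper estimate of $g$ at an actual prior. The final prior therefore satisfies $g(\pi)\le(1+\varepsilon)(\mathrm{OPT}+2^{-b})$, which gives the required bound. The number of estimates is $O(b+m+\log(L/\varepsilon))^m$. □

## 6 Parameterized Complexity

Exact inference takes time $c^{O(t)}\mathrm{poly}(L)$, whereas Theorem 2 has $c^t$ in the exponent of $L$. To show that this is necessary, we reduce from the following NP-complete problem [21].

POSITIVE1IN3SAT
**Instance:** A list of $m$ clauses, each a set of three of the Boolean variables $x_1,\dots,x_v$, where $v\le3m$.
**Question:** Is there an assignment with exactly one true variable in each clause?

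The standard reduction from 3-SAT has linear size. By the sparsification lemma [17], rETH therefore gives a constant $\beta>0$ such that this problem has no randomized algorithm with running time $O(2^{\beta m})$.

Divide the clauses into $k$ groups, each of size at most $\lceil m/k\rceil$. If group $j$ consists of $C_0,C_1,\dots$, define the affine function
$$g_j(x)=\sum_i4^i\Big(\sum_{x_s\in C_i}x_s-1\Big).$$
Each bracket lies in $\{-1,0,1,2\}$. Hence $g_j(x)=0$ exactly when all clauses in the group are satisfied. Put $K=(2k+1)2^{2v+1}$ and
$$R(x)=\sum_{j=1}^k\big(K^{g_j(x)}+K^{-g_j(x)}\big).$$
Then $R(x)=2k$ if $x$ is a solution, and $R(x)\ge K$ otherwise. With one more binary variable $y$, define
$$P(x,y)=\frac{R(x)+1+y}{Z},\qquad Q(x,y)=\frac{R(x)+2-y}{Z},\qquad Z=\sum_x(2R(x)+3).$$

Both distributions are mixtures of $2k+1$ positive product distributions. In particular, $Z$ is a sum of explicit products. If $2k+1\le c^t$, we encode the mixture component in $t$ fully connected hidden variables of cardinality $c$, splitting a component to fill any unused values. Each prediction variable has these $t$ variables as its parents. The resulting networks have treewidth $t$ and length $L\le\mathrm{poly}(m,c^t)\,4^{m/k}$, and can be constructed in time polynomial in this bound.

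**Theorem 4.** *The following statements hold even if the two networks have the same graph and strictly positive CPTs.*

*(a) Approximating $D_{\rm KL}$ within a factor 2 is* NP*-hard for treewidth 1 and unbounded cardinality.*

*(b) Under rETH there is a constant $\gamma>0$ such that, whenever $c^t$ is sufficiently large, no randomized algorithm approximates $D_{\rm KL}$ within a factor 2 in time $O(L^{\gamma c^t})$.*

*Proof.* Summing over $y$ gives
$$Z\cdot D_{\rm KL}(P\|Q)=\sum_x\log\Big(1+\frac1{R(x)+1}\Big).$$
Recall that $z\le\log(1+z)\le2z$ for $z\in[0,1]$. If there is a solution, the sum is at least $1/(2k+1)$. If there is none, it is at most $2^{v+1}/K=2^{-v}/(2k+1)$. Since $v\ge3$, a factor 2 approximation separates the two cases.

For (a), take $k=m$, $t=1$, and $c=2m+1$. For (b), take $k=\lfloor(c^t-1)/2\rfloor\ge c^t/4$ and $\gamma=\beta/16$. For large $c^t$, both the construction and the supposed algorithm run in time $\mathrm{poly}(m)\,2^{\beta m/2}$. This contradicts rETH. □

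Under rETH, the problem is thus not fixed-parameter tractable for $\{t,c\}$. For each fixed $c$, the exponent in Theorem 2(b) is optimal up to a constant factor.

We close with two cases that escape this bound. Both maintain short weighted lists of partial assignments, following the domain reduction approach of [3]. We need two tools.

*Thinning.* Suppose that the $m$ entries of a list make unknown contributions $y_i\ge0$ to a total $Y$. Suppose also that we know positive probabilities $p_i$ with $y_i\le\sigma p_iY$. Draw $N$ entries independently, and divide the weight of each by $Np_i$. The new total has mean $Y$ and second moment at most $(1+\sigma/N)Y^2$. If $N\ge16n\sigma/\varepsilon^2$, Chebyshev's inequality shows that $n$ successive steps preserve the total within $1\pm\varepsilon$ with probability at least $7/8$. At the cost of doubling $\sigma$, we use probabilities proportional to $\lceil mp_i\rceil$. Each step then multiplies a weight by a ratio of integers that are at most $2mN$.

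*Peeling.* A finite list of vectors in $\mathbb Q^d$ has a sublist of at most $d$ vectors that expresses every member with coefficients in $[-2,2]$. Such a sublist can be found in polynomial time [2]. As in [24], we repeatedly remove such a nonempty sublist, obtaining layers $B_1,B_2,\dots$. Let $k_i$ be the layer of entry $i$. Then entry $i$ is expressed in this way by each of $B_1,\dots,B_{k_i}$, and
$$\sum_i1/k_i\le d(1+\ln m). \tag{5}$$

**Theorem 5.** *If the prediction variables are independent under $Q$, then* APPROXRELATIVEENTROPY *can be solved in randomized time $2^{O(t^3)}\mathrm{poly}(L,c^{t+1},1/\varepsilon)$. In this case it has a fixed-parameter approximation scheme for $\{t,c\}$.*

*Proof.* On the tree of $P$, the function $Q$ has a network of dimension one. Hence $E=P-Q$ has a tree network of dimension $d\le c^{t+1}+1$, with vectors $a_T$. Let $\ell$ be the total length of the networks for $P$ and $Q$, and let $f=h(P,Q)$.

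Put $\psi(e,q)=e^2/(|e|+q)$, with $\psi(0,0)=0$. Relative to $\max(p,q)$, the quantity $|p-q|+q$ lies between 1 and 2, and $(\sqrt p+\sqrt q)^2$ lies between 1 and 4. So (4) gives
$$\tfrac14\psi(E,Q)\le f\le12\ell\,\psi(E,Q). \tag{6}$$
Moreover, $\psi(e,q)\le8d^2\psi(e',q')$ whenever $|e|\le2d|e'|$ and $q\ge q'/2$.

Start with a list at each leaf that contains all its values, with weight 1. The *total* is the weighted sum of $f$ over all combinations of entries from the current lists. Initially it equals $\sum_xf(x)$. Process the inner nodes $T$ from the leaves upward. At $T$, replace the lists of the two children by the list of all pairs, with product weights, and thin this list to $N$ entries. At the root the total can be computed directly.

To choose the thinning probabilities, group the entries $x_T$ by rounding both their weight and $Q(x_T)$ down to powers of two, keeping zeros apart. There are $O(n\ell\log N)$ groups. Peel the vectors $a_T(x_T)$ within each group.

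Fix an entry $x_i$, a layer $B_j$ of its group with $j\le k_i$, and an assignment $z$ to the other variables. By linearity, some $x'\in B_j$ has $|E(x_i,z)|\le2d\,|E(x',z)|$. By independence, $Q(x_i,z)\ge Q(x',z)/2$. By (6), the weighted value of $f(x_i,z)$ is then at most $768\ell d^2$ times that of $f(x',z)$. Summing over $j$, and over $z$ with its weight, gives
$$y_i\le768\,\ell d^2\,Y/k_i .$$
Take $p_i$ proportional to $1/k_i$. By (5), we may use $\sigma=\mathrm{poly}(\ell,d)\log^2N$. Hence $N=\mathrm{poly}(\ell,d,1/\varepsilon)$ suffices. □

The same proof with $f=|E|$, grouping by weight only, gives $y_i\le4dY/k_i$. It yields an FPRAS for $\|E\|_1=\sum_x|E(x)|$ for any single tree network, which is essentially the result of [3]. For bounded treewidth and cardinality, we can remove the assumption of a common tree from that result as well.

**Theorem 6.** *For fixed $t$ and $c$, there is an FPRAS for the total variation distance $\frac12\|P-Q\|_1$, with no relation required between the two graphs. Its running time is a polynomial of degree $O((t+1)\log c)$.*

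*Proof.* Order the variables by a depth-first traversal of the tree of $Q$ that visits the larger child first. Every initial segment is then a union of at most $1+\log n$ nodes. For prefixes $u$ of a given length, $Q(u,\cdot)$ is therefore linear in the tensor product $v(u)$ of the vectors at these nodes. This product has dimension $d\le c^{(t+1)(1+\log n)}$.

Maintain a list of prefixes $u_i$ with weights $\omega_i$ and contributions $y_i=\omega_i\|(P-Q)(u_i,\cdot)\|_1$. Start with the empty prefix. Alternately extend all entries by one variable in all possible ways, and thin the list to $N$ entries.

To choose the probabilities, peel the vectors $\omega_iv(u_i)$. Averaging the expressions of entry $i$ over the first $k_i$ layers gives $\omega_iv(u_i)=\sum_j\lambda_{ij}\omega_jv(u_j)$ with $|\lambda_{ij}|\le2/k_i$. Define
$$R_i=\omega_iP(u_i,\cdot)-\sum_j\lambda_{ij}\omega_jP(u_j,\cdot).$$
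The same combination vanishes for $Q$, so we may replace $P$ by $P-Q$ in it. Hence
$$\big|\,\|R_i\|_1-y_i\,\big|\le2Y/k_i .$$

As a linear combination of restrictions of $P$, the function $R_i$ has a network of polynomial size on the tree of $P$. By the remark above, we can find $\rho_i$ with $\|R_i\|_1\le\rho_i\le2\|R_i\|_1$, with negligible failure probability.

Put $H=\sum_i1/k_i\ge1$. Then $\sum_i\rho_i\le6HY$ and $y_i\le\rho_i+2Y/k_i$. Let $p$ be the average of the two distributions proportional to $1/k_i$ and to $\rho_i$, using only the first if all $\rho_i$ vanish. Then $y_i\le16Hp_iY$. By (5), $N=\mathrm{poly}(n,c,d,1/\varepsilon)$ suffices. □

## 7 Conclusion

For networks of bounded treewidth and cardinality, prediction error can be approximated to relative error ε in randomized time polynomial in the input length and $1/\varepsilon$, whenever it is defined. The number of predicted variables need not be small, and the model need not share its structure with the process that generates the observations. The same holds for lowering the error through a bounded number of hypothesis, observable, or intervenable variables, with an exponentially small additive term in the case of belief revision.

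The price is a polynomial whose degree grows exponentially with the treewidth, and under rETH this cannot be avoided. For total variation distance a degree linear in the treewidth suffices. The choice of error measure in HPC thus affects the resources that the theory requires.

Our algorithms establish tractability and are not proposed as neural mechanisms. We considered a single level of the hierarchy and did not treat general model revision, where the objective need not be convex. We also leave open whether Theorem 2 can be made deterministic.
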